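# The Worst-Case Eradication Threshold for Epidemics on Networks of Weak Contacts: When Herd Immunity Suffices and When It Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time epidemics in which each node is a finite-state host that responds in a Lipschitz way to infection pressure, forgets its initial state, and clears the infection when left alone. We show that, for weak contacts, the worst-case eradication threshold is set by the input–output gain $g$ of a single host. If the transmission rate times the maximum out-degree is below $1/g$, the exact Markov chain mixes in time $O(\log n)$ and the mean-field model is globally stable. On static undirected graphs the spectral radius can replace the degree. Above $1/g$, for hosts whose response saturates, there are periodic directed networks on which both models sustain the infection, the exact chain for an exponentially long time.

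For all-or-nothing immunity, $1/g$ equals the classical herd-immunity threshold if and only if an explicit kernel is copositive. This holds for SIRS epidemics with vaccination and geometric immunity. It can fail by an unbounded factor when immunity has a fixed length. For suitable parameters, a perfectly protective vaccine makes the reproduction number arbitrarily small and leaves no endemic fixed point, yet the epidemic survives exponentially long on a static undirected regular graph.

## I. Introduction

Threshold theorems have been central to epidemic theory since Kermack and McKendrick [1]. The best known is the herd-immunity rule [2]: if vaccination leaves so few people susceptible that one case produces fewer than one new case, the disease can be eradicated. The rule comes from linearizing at the disease-free state, so it describes small outbreaks. Eradication must start from an established epidemic, in a finite population with a contact structure, and the linearization need not describe that situation.

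On a graph with adjacency matrix $A$, infection probability $\beta$ and recovery probability $\delta$, the condition $\beta\lambda_{\max}(A)/\delta<1$ gives extinction in logarithmic time. Ganesh, Massoulié and Towsley [3] proved this for continuous-time SIS epidemics, and Azizan Ruhi and Hassibi [4] for the discrete-time SIRS chain. The latter also added vaccination, with probability $\theta$, and loss of immunity, with probability $\gamma$. Their mean-field model is locally stable when
$$R_v=\phi\,\frac{\gamma}{\gamma+\theta}\,\frac{\beta\lambda_{\max}(A)}{\delta}<1,$$
where $\phi$ is $1$ or $1-\theta$ according to the variant. Their conditions for global stability and fast mixing lack the factor $\gamma/(\gamma+\theta)$, which is the one that expresses herd immunity (see also [5]).

This paper determines what replaces the linearization in a global statement about the exact chain. Expose one host to any prescribed sequence of infection pressures, and let $g$ be the supremum of the ratio of its expected total infectivity to the total pressure. Under the regularity assumptions of Section II, and for small per-contact transmission, $1/g$ is the worst-case threshold of both the exact chain and the mean-field model (Theorems III.3 and IV.2). The worst case is taken over directed, time-varying networks. For all-or-nothing immunity we give a necessary and sufficient condition for $g$ to equal its linearized value (Theorem V.1).

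This recovers the missing factor in [4], for weak contacts in general and on all undirected graphs when $\gamma+\theta\le1$ (Theorem V.2). The geometric law of immunity matters here. With immunity of fixed length $\tau$, suitable $\theta$, and $\delta$ close to one, the epidemic can survive exponentially long on a static undirected graph with $R_v=O(\log^2\tau/\tau)$ (Theorem V.4).

The closest general result is that of Prakash et al. [6], who found the local mean-field threshold for a large class of compartmental models. In continuous time, Ottaviano and Bonaccorsi [7] state the vaccinated threshold for the mean-field SIRS model, and prove fast extinction of the exact chain under the unvaccinated one. The same gap between local and global conditions is left open for a patch model in [8]. Vaccination models can have endemic equilibria below threshold [9], and criteria for such equilibria under general waning laws are given in [10]. Our counterexample has no endemic equilibrium. It is closer to the oscillations that fixed immunity produces above threshold [11] and to waves in excitable media [12].

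Several ideas in the proofs come from elsewhere. Theorems III.3 and IV.2 are modeled on the small-gain theorem [13] and its converse for time-varying perturbations [14]. Lemma III.2 is a cavity argument [15]. Kernel positivity is a classical stability tool for Volterra equations [16]. Expanders were used in [17] to carry mean-field behavior over to the exact SIRS process.

## II. Model Description

### A. Exact Markov Chain Model

A *host* consists of a finite state set $\mathcal X$, an infectivity $\kappa:\mathcal X\to[0,1]$, and a stochastic matrix $P_u$ for each infection pressure $u\ge0$. Distributions are row vectors and functions are column vectors. We write $\|\cdot\|$ for the $\ell^1$ norm of a row vector, and for the largest $\ell^1$ norm of a row of a matrix. We assume that there are constants $K$ and $\sigma\in(0,1)$ with the following properties.

* **(H1)** $\|P_u-P_{u'}\|\le K|u-u'|$.
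* **(H2)** $\|(\mu-\mu')P_{u_1}\cdots P_{u_t}\|\le K\sigma^t\|\mu-\mu'\|$ for all distributions $\mu,\mu'$ and all pressures.
* **(H3)** The stationary distribution $\mu^*$ of $P_0$ satisfies $\mu^*\kappa=0$.

For example, (H2) holds whenever hosts are replaced by newborns with a fixed positive probability per step. By (H2) and (H3), the remaining infectivity $h=\sum_{t\ge0}P_0^t\kappa$ is finite, and
$$P_0h=h-\kappa,\qquad \mu^*h=0 .$$
A state $a$ is *infected* if $h(a)>0$. The uninfected states are closed under $P_0$. For the converse theorem we also assume saturation.

* **(H4)** There is a stochastic matrix $P_\infty$ with $\|P_u-P_\infty\|\le Ke^{-u/K}$ and $\mu^*P_\infty h>0$.

A *network* on $n\ge 2$ nodes is a deterministic sequence of $0$–$1$ matrices $A(t)$ with zero diagonal. Here $A_{ij}(t)=1$ means that $j$ exposes $i$ at time $t$. The maximum out-degree $\Delta$ is the largest column sum. The network is *static and undirected* if $A(t)=A=A^T$.

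For $\beta\in(0,1)$ put $b=-\ln(1-\beta)=\beta+O(\beta^2)$ and $W(t)=bA(t)$. Given the configuration $\xi(t)\in\mathcal X^n$, the nodes move independently:
$$\boxed{\ \xi_i(t+1)\sim P_{u_i(t)}(\xi_i(t),\cdot),\qquad u_i(t)=\sum_jW_{ij}(t)\,\kappa(\xi_j(t)).\ }\tag{1}$$
The product measure $(\mu^*)^{\otimes n}$ is invariant. The mixing time $t_{\rm mix}$ is the first time at which the law of $\xi(t)$ is within $1/4$ of it in total variation, from every initial state.

Our main example is the *SIV host*. Its states are $S$, $I$ and finitely many immune stages, and $\kappa$ is the indicator of $I$. An infected host recovers with probability $\delta\in(0,1)$. A susceptible host is hit by the infection with probability $1-e^{-u}$ and, independently, is vaccinated with probability $\theta\in[0,1)$. If both occur, it becomes infected in the *infection-dominant* variant and immune in the *vaccination-dominant* variant. A hit thus causes infection with probability $\phi=1$ or $\phi=1-\theta$, respectively.

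Recovery and vaccination each start a passage through the immune stages, which lasts an almost surely finite time $\tau\ge1$ and ends in $S$. Hence
$$s^*:=\mu^*(S)=\frac1{1+\theta\,\mathbb E\tau}.$$
Geometric $\tau$ with parameter $\gamma\in(0,1]$ gives the two chains of [4].

The SIV host clearly satisfies (H1), (H3) and (H4). For (H2), call a step *high* if $e^{-u}<1/2$. With probability at least $(1-\theta)/2$, a susceptible host moves to $I$ at a high step and stays in $S$ at any other step. So two independent copies are both in $\{S,I\}$ at some fixed time, with probability bounded below uniformly in the pressures.

Suppose they then differ, and let $m$ be the length of a possible path from $I$ to $S$. If one of the next $m$ steps is high, both copies can wait for the first such step and meet in $I$. Otherwise the susceptible copy can wait for the other to reach $S$. The copies therefore meet within a fixed time with uniformly positive probability, which gives (H2).

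### B. Nonlinear Model

The mean-field approximation keeps one distribution per node:
$$\boxed{\ \mu_i(t+1)=\mu_i(t)P_{u_i(t)},\qquad e^{-u_i(t)}=\prod_j\bigl(1-\beta\,\mu_j(t)\kappa\bigr)^{A_{ij}(t)}.\ }\tag{2}$$
For geometric SIV hosts this is the nonlinear map of [4]. Its disease-free fixed point is $\mu_i\equiv\mu^*$. We will use the bounds $\beta x\le-\ln(1-\beta x)\le bx$ for $x\in[0,1]$.

### C. Linear Model and the Gain

For SIV hosts, linearizing the infected coordinates of (2) gives
$$\tilde x(t+1)=\bigl((1-\delta)I_n+\phi s^*\beta A(t)\bigr)\tilde x(t).$$
Put $g_0=\phi s^*/\delta$. On a static undirected graph the linear model is asymptotically stable exactly when $R_v:=\beta\lambda_{\max}(A)g_0<1$. On any network it is asymptotically stable when $\beta\Delta g_0<1$. We call $1/g_0$ the *herd-immunity threshold*.

The number $g_0$ is the infectivity produced per unit of infinitesimal pressure. Its nonlinear counterpart, defined for every host, is the *gain*
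$$\boxed{\ g=\sup_u\frac{\sum_{t\ge0}\mu_t\kappa}{\sum_{t\ge0}u_t},\qquad \mu_0=\mu^*,\quad\mu_{t+1}=\mu_tP_{u_t}.\ }\tag{3}$$
The supremum is over nonzero, finitely supported sequences $u_t\ge0$. The gain does not depend on the network.

## III. Epidemic Eradication ($cg<1$)

Throughout, $c$ is an upper bound on $b\lambda_{\max}(A)$ or on $b\Delta$.

### A. Response of an Isolated Host

Let $H=\max h$ and $f_u=(P_u-P_0)h$. Then
$$P_uh=h-\kappa+f_u,\qquad f_0=0,\qquad |f_u|\le H,\qquad|f_u-f_{u'}|\le KH|u-u'|.\tag{4}$$

**Lemma III.1.** *Let $C_1=2K^2H$. For any initial distribution $\mu_0$ and deterministic pressures $u_0,\dots,u_{L-1}$, the distributions $\mu_{s+1}=\mu_sP_{u_s}$ satisfy*
$$\sum_{s<L}\mu_sf_{u_s}\le\sum_{s<L}(g+C_1\sigma^s)u_s .$$

*Proof.* Suppose first that $\mu_0=\mu^*$, and extend the pressures by zeros. By (4), $\mu_{s+1}h-\mu_sh=\mu_sf_{u_s}-\mu_s\kappa$. Since $\mu_0h=0$ and $\mu_sh\to0$, summing gives
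$$\sum_{s<L}\mu_sf_{u_s}=\sum_{s\ge0}\mu_s\kappa\le g\sum_{s<L}u_s .$$
The equality also shows that $g\le KH<\infty$. A different initial distribution changes $\mu_s$ by at most $2K\sigma^s$, and $|f_{u_s}|\le KHu_s$. ∎

### B. Response of a Host Inside the Network

In the exact chain, the pressure on a node depends on that node's own past, so Lemma III.1 does not apply directly. The next lemma bounds the error by a small multiple of the node's own expected infectivity. This relative form is needed because the bound must remain useful as the epidemic disappears.

Write $x_i(t)=\mathbb E\kappa(\xi_i(t))$ and $z_i(t)=\mathbb Eh(\xi_i(t))$.

**Lemma III.2.** *Suppose that for all $i$, all $l\ge1$ and all times $t_1,\dots,t_l$,*
$$\bigl(W(t_l)\cdots W(t_1)\bigr)_{ii}\le\epsilon c^l .\tag{5}$$
*For every $L$ there is a constant $C_L$, depending only on the host, $c$ and $L$, such that for all $i$ and $t_0$,*
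$$z_i(t_0+L)-z_i(t_0)\le\sum_{s<L}\Bigl[(g+C_1\sigma^s)\,\mathbb Eu_i(t_0+s)-(1-C_L\epsilon)\,x_i(t_0+s)\Bigr].\tag{6}$$

*Proof.* By (4),
$$z_i(t+1)-z_i(t)=\mathbb Ef_{u_i(t)}(\xi_i(t))-x_i(t).\tag{7}$$
Start a second chain $\tilde\xi$ from $\tilde\xi(t_0)=\xi(t_0)$, with column $i$ of every $W(t)$ set to zero. Denote its pressures by $\tilde u_j$. In this chain the nodes other than $i$ evolve without reference to $i$. Conditional on $\xi(t_0)$ and on their entire paths, node $i$ is an isolated host with deterministic pressures. Lemma III.1 gives
$$\sum_{s<L}\mathbb Ef_{\tilde u_i(t_0+s)}(\tilde\xi_i(t_0+s))\le\sum_{s<L}(g+C_1\sigma^s)\,\mathbb E\tilde u_i(t_0+s).\tag{8}$$

Couple the two chains by coupling the two transitions of each node maximally, independently over nodes. Let $D_j(t)=\mathbb P\{\xi_j(t)\ne\tilde\xi_j(t)\}$ and $\eta_j(t)=\mathbb E|u_j(t)-\tilde u_j(t)|$. With $e_i$ the $i$-th unit vector and $\preceq$ the entrywise order, we have $D(t_0)=0$ and
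$$D(t+1)\preceq D(t)+K\eta(t),\qquad \eta(t)\preceq W(t)\bigl(D(t)+x_i(t)e_i\bigr).$$
Iterating these inequalities and using (5), for $t_0\le t<t_0+L$,
$$\eta_i(t)\le\sum_{l\ge1}\ \sum_{t_0\le t_1<\dots<t_l=t}K^{l-1}\bigl(W(t_l)\cdots W(t_1)\bigr)_{ii}\,x_i(t_1)\le\epsilon c(1+Kc)^L\sum_{s<L}x_i(t_0+s).$$
The same bound, multiplied by $KL$, holds for $D_i(t)$.

Removing the tildes in (8) changes each term on the left by at most $KH\eta_i+2HD_i$, and each term on the right by at most $(g+C_1)\eta_i$. Together with (7), this proves (6). ∎

### C. Mixing Time and Global Stability

**Theorem III.3.** *Assume (H1)–(H3), and let $c>0$ satisfy $cg<1$. There are $\epsilon_0,\alpha,C>0$, depending only on the host and $c$, with the following property. Suppose that either*

* *(i) the network is static and undirected, $b\lambda_{\max}(A)\le c$ and $b^2\Delta\le\epsilon_0$; or*
* *(ii) the network is arbitrary, $b\Delta\le c$ and $b\le\epsilon_0$.*

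*Then, from every initial state,*
$$\mathbb P\{\text{some node is infected at time }t\}\le Cne^{-\alpha t},$$
*and $t_{\rm mix}\le C\log n$. The disease-free fixed point of (2) is globally asymptotically stable, and for this conclusion the conditions involving $\epsilon_0$ are not needed.*

The conditions involving $\epsilon_0$ are what we mean by *weak contacts*. In case (i), $b^2\Delta\le c^2\Delta/\lambda_{\max}(A)^2$. So every regular graph of sufficiently large constant degree qualifies, whatever its size and expansion.

*Proof.* We first find a vector $v\succeq1_n$ with $v^TW(t)\preceq cv^T$ and $v^T1_n\le Cn$, and verify (5).

In case (ii) take $v=1_n$. The entries of $W(t)$ are at most $b$ and its column sums are at most $c$, so (5) holds with $\epsilon=b/c$.

In case (i) choose $c'>c$ with $c'g<1$, and put $v=\sum_{l\ge0}(W/c')^l1_n$. Then $Wv\preceq c'v$ and $v^T1_n\le n/(1-c/c')$. Also $W_{ii}=0$, and for $l\ge2$,
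$$(W^l)_{ii}=(We_i)^TW^{l-2}(We_i)\le b^2\Delta\,c^{l-2}.$$
After renaming $c'$ as $c$, (5) holds with $\epsilon=b^2\Delta/c^2$.

Let $X(t)=v^Tx(t)$ and $Z(t)=v^Tz(t)$. Since $v^T\mathbb Eu(t)\le cX(t)$, Lemma III.2 gives
$$Z(t_0+L)-Z(t_0)\le\sum_{s<L}a_sX(t_0+s),\qquad a_s=cg-1+C_L\epsilon+cC_1\sigma^s .\tag{9}$$
Choose $L$ with $L(1-cg)\ge2+cC_1/(1-\sigma)$, and then $\epsilon_0$ so that $LC_L\epsilon\le1$. Then $\sum_{s<L}a_s\le-1$. Because $a_s$ is nonincreasing, every tail sum $a_j+\dots+a_{L-1}$ is also negative.

Sum (9) over $0\le t_0\le N$, where $N\ge L$. The left side is at least $-\sum_{t<L}Z(t)$. On the right, the coefficient of $X(t)$ is bounded for $t<L-1$, is at most $-1$ for $L-1\le t\le N$, and is negative for $t>N$. Moreover $X\le Z$, and $Z(t+1)\le(1+KHc)Z(t)$ by (7). Letting $N\to\infty$ yields
$$\sum_{t\ge0}X(t)\le CZ(0).$$

Next put $h'=\sum_{t\ge0}P_0^th$. This function is finite and vanishes on uninfected states, so $h'\le Ch$. Define $Z'$ from $h'$ as $Z$ was defined from $h$. From $P_0h'=h'-h$ and (H1),
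$$Z'(t+1)\le Z'(t)-Z(t)+CX(t).$$
Summing gives $\sum_{t\ge0}Z(t)\le CZ(0)$.

The same argument applies from any starting time $r$. Thus $\Sigma(r)=\sum_{t\ge r}Z(t)$ satisfies $\Sigma(r)\le CZ(r)$, and so $\Sigma(r+1)\le(1-1/C)\Sigma(r)$. It follows that
$$Z(t)\le Ce^{-\alpha t}Z(0).\tag{10}$$
Since $Z(0)\le Cn$ and $h$ is bounded below on infected states, the probability bound follows.

Once no node is infected, the nodes are independent $P_0$-chains. After $t$ more steps their joint law is within $nK\sigma^t$ of $(\mu^*)^{\otimes n}$. Hence $t_{\rm mix}\le C\log n$.

For the nonlinear model, set $x_i=\mu_i\kappa$ and $z_i=\mu_ih$. The pressures are deterministic, so Lemma III.1 gives (6) with $\epsilon=0$. Also $u(t)\preceq W(t)x(t)$. Thus (10) holds again and the pressures decay exponentially. By (H1) and (H2),
$$\|\mu_i(t)-\mu^*\|\le K\sigma^t\|\mu_i(0)-\mu^*\|+K^2\sum_{r<t}\sigma^{t-1-r}u_i(r),$$
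which gives both stability and convergence. ∎

## IV. Epidemic Spread ($cg>1$)

We say that the epidemic *persists* on a family of networks with $n\to\infty$ if there is $\alpha>0$ such that each member has the following two properties.

* From some initial state, with probability at least $1-e^{-\alpha n}$, the exact chain has at least $\alpha n$ infected nodes at all times up to $e^{\alpha n}$.
* The nonlinear model has a trajectory that stays away from the disease-free fixed point.

In particular, $t_{\rm mix}\ge e^{\alpha n}$ for large $n$.

### A. From Communities to Networks

A *community system* consists of finitely many communities with positive rational sizes $\nu_j$, and a periodic sequence of nonnegative matrices $B(t)$. Its *load* is $\max_{k,t}\sum_j\nu_jB_{jk}(t)/\nu_k$. A *$\zeta$-orbit* is a sequence of distributions with
$$\|\mu_j(t+1)-\mu_j(t)P_{U_j(t)}\|\le\zeta,\qquad U_j(t)=\sum_kB_{jk}(t)\,\mu_k(t)\kappa .$$
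The system is *robust* if there are $\zeta>0$ and distributions $\mu_j^0$ such that every $\zeta$-orbit with $\max_j\|\mu_j(0)-\mu_j^0\|\le\zeta$ satisfies $\max_j\mu_j(t)\kappa\ge\zeta$ for all $t$.

**Lemma IV.1.** *Given a robust system of load at most $c$, for every sufficiently small $\beta$ the epidemic persists on a family of periodic networks with $b\Delta\le c$. If the sizes are equal and $B$ is constant and symmetric, the networks are static and undirected.*

*Proof.* We use the following consequence of Friedman's theorem [18]. For each $d\ge3$ and all large even $m$, there is a simple $d$-regular graph on $m$ vertices whose adjacency matrix $H_d$ has operator norm at most $3\sqrt d$ on the orthogonal complement of $1_m$. Put $H_0=0$.

Rescale the sizes to integers, and let community $j$ consist of $\nu_j$ blocks of $m$ nodes. For each target block in community $j$ and source block in community $k$, take the corresponding block of $A(t)$ to be $H_d$ with
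$$d=\lfloor B_{jk}(t)/(b\nu_k)\rfloor .$$
For small $\beta$, each such $d$ is either zero or at least three. The load bound gives $b\Delta\le c$, and the assertion about symmetry is immediate.

If $y\in[0,1]^m$ has mean $\bar y$, the entries of $bH_dy$ differ from $bd\bar y$ by at most $3b\sqrt d=O(\sqrt b)$ on average. Let $\mu_j(t)$ be the empirical distribution of community $j$. Then, in every configuration, the pressures on its nodes differ from $U_j(t)$ by $O(\sqrt b)$ on average. By (H1), for small $\beta$ the conditional mean of $\mu_j(t+1)$ is within $\zeta/2$ of $\mu_j(t)P_{U_j(t)}$.

The nodes move independently given $\xi(t)$. By Hoeffding's inequality, a given step violates the $\zeta$-orbit condition with probability $e^{-\Omega(m)}$. Choose the initial state to approximate the $\mu_j^0$, and take a union bound over $e^{\alpha n}$ steps with $\alpha$ small. A finite $\zeta$-orbit extends to an infinite one, so robustness gives the claim for the exact chain.

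A trajectory of (2) that starts constant on each community stays so, and its pressures are $U_j(t)+O(b)$. It is therefore also a $\zeta$-orbit. ∎

### B. Exponential Survival

**Theorem IV.2.** *Assume (H1)–(H4) and $cg>1$. For every sufficiently small $\beta$, the epidemic persists on a family of periodic directed networks with $b\Delta\le c$.*

We pass a nearly optimal input in (3) through cohorts of geometrically growing size. Errors may grow exponentially along the way. The surplus at the end is used to saturate a few small communities, which restart the process with a doubly exponentially small error.

*Proof.* By Lemma IV.1 it suffices to build a robust system of load at most $c$.

*Parameters.* By (H4) there is $p\ge1$ with $x^\circ:=\mu^*P_\infty P_0^{p-1}\kappa>0$. By (3) there are $c'<c$, an integer $\ell\ge p$, and an input $\bar u$ supported in $[0,\ell)$, whose response $\bar x_s=\bar\mu_s\kappa$ satisfies $c'\sum_{s<\ell}\bar x_s>\sum_{s<\ell}\bar u_s>0$. Choose rationals $r>1$ and $M$ with
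$$c'\sum_{s<\ell}r^{-s}\bar x_s\ge D:=\sum_{s<\ell}r^{-s}\bar u_s,\qquad c'Mx^\circ\ge Dr^\ell.\tag{11}$$
Below, $C$ denotes constants that depend on these choices and on the host, but not on the parameters $J$, $N$ and $\zeta$.

*One relay.* Let $J\ge2\ell$. A relay consists of *cohorts* $j=0,\dots,J$ of sizes $r^j$, and *starters* $k=0,\dots,\ell-1$ of size $M$. A run of the relay occupies local times $-p\le t\le J$.

In the *nominal* run every community starts from $\mu^*$. Cohort $j$ receives pressure $\bar u_{t-j}$ at times $j\le t\le J$. Starter $k$ receives infinite pressure at time $k-p$, so its infectivity at time $k$ is $x^\circ$. All other pressures are zero.

For $0\le t\le J$, the *sources* at time $t$ are starter $t$ if $t<\ell$, and cohorts $t-\ell+1,\dots,t$ if $t\ge\ell$. Let $Y(t)$ be the sum over the sources of size times mean infectivity, and let $\bar Y(t)$ be its nominal value. The sources have total size at most $Cr^t$, and (11) gives
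$$\bar Y(t)\ge Dr^t/c'.\tag{12}$$
In the actual system, cohort $j\le t$ receives pressure $\bar u_{t-j}Y(t)/\bar Y(t)$. This is a nonnegative linear function of the source infectivities, as required. The load it puts on each source is $\sum_jr^j\bar u_{t-j}/\bar Y(t)\le c'$.

*The cycle.* Arrange $N$ relays in a cycle, each running $\Theta=J+p-\ell+1$ steps after its predecessor. The period is $N\Theta$. Local time $k-p$ of a run is local time $t=J-\ell+1+k$ of the preceding run. At that moment, starter $k$ receives pressure $(c-c')Y(t)/M$ from the sources of the preceding run. This adds $c-c'$ to their load.

There are no other contacts, so the load is at most $c$. Between two of its runs, a relay receives no pressure for $R=N\Theta-J-p-1$ steps.

*Robustness.* Start at local time $\ell$ of one run, with its cohorts in their nominal states and all other communities at $\mu^*$. We show by induction over runs that every $\zeta$-orbit starting within $\zeta$ of this state satisfies
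$$Y(t)\ge\bar Y(t)/2\tag{13}$$
throughout every run.

Suppose the preceding run satisfies (13). By (H2), each community of the present relay begins its run within $C(\zeta+\sigma^R)$ of $\mu^*$. By (12) and (13), each starter receives pressure at least $r^J/C$. By (H4), the starters are therefore within
$$\eta=C\bigl(\zeta+\sigma^R+e^{-r^J/C}\bigr)$$
of their nominal states up to time $\ell$.

Let $e(t)$ be the largest deviation of a cohort from its nominal state, so that $e(0)\le\eta$. By (12) and (H1),
$$\Bigl|\frac{Y(t)}{\bar Y(t)}-1\Bigr|\le C(e(t)+\eta),\qquad e(t+1)\le e(t)+C(e(t)+\eta)+\zeta .$$
Hence $|Y(t)/\bar Y(t)-1|\le C^{J+2}\eta$ for $t\le J$. The same estimate holds for the initial run, starting at time $\ell$, with no assumption on a predecessor.

Since $C^Je^{-r^J/C}\to0$, we can choose $J$ large, then $N$ large, and then $\zeta$ small, so that $C^{J+2}\eta\le1/2$. This proves (13).

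Finally $\Theta\le J+1$, so at every moment some run has local time in $[0,J]$. By (12) and (13), one of its sources has mean infectivity at least $1/C$. The system is therefore robust. ∎

## V. Vaccination

### A. A Criterion for Herd Immunity

A host has *all-or-nothing immunity* if pressure acts on only one state $S$, and
$$P_u(S,\cdot)=P_0(S,\cdot)+(1-e^{-u})\,w$$
for a row vector $w$ of sum zero. We require $s^*=\mu^*(S)>0$ and $wh>0$, so (H4) holds. This class contains the SIV hosts. It also allows latent stages, and different laws for natural and vaccine-induced immunity.

The linearized gain is $g_0=s^*\,wh$, which agrees with Section II-C. A single small pulse in (3) shows that $g\ge g_0$. Define
$$\boxed{\ k_0=1,\qquad k_j=k_{-j}=-(wP_0^{j-1})(S)\quad(j\ge1).\ }$$
Thus $k_j$ is the amount by which a hit lowers the probability of being susceptible $j$ steps later. It decays exponentially by (H2), and it may be negative. We call $k$ *copositive* if
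$$Q(y):=\sum_{r,t}k_{t-r}\,y_ry_t\ge0$$
for every finitely supported sequence $y\ge0$.

**Theorem V.1.** *For a host with all-or-nothing immunity satisfying (H1)–(H3), $g=g_0$ if and only if $k$ is copositive. If $k$ is copositive, Theorem III.3 applies to every $c<1/g_0$. If it is not, Theorem IV.2 applies to some $c<1/g_0$.*

*Proof.* For an input in (3), put $s_t=\mu_t(S)$ and $y_t=s_t(1-e^{-u_t})$. Then $\mu_{t+1}=\mu_tP_0+y_tw$, and therefore
$$s_t=s^*-\sum_{r<t}k_{t-r}y_r,\qquad\sum_t\mu_t\kappa=(wh)\sum_ty_t.\tag{14}$$
So $g=g_0$ exactly when $\sum_t(s^*u_t-y_t)\ge0$ for every input.

Pressure applied when $s_t=0$ has no effect, so we may take it to be zero. When $s_t>0$ we have $u_t=\int_{s_t-y_t}^{s_t}dz/z$. Integrate the identity
$$\frac{s^*}z-1=\frac{s^*-z}{s^*}+\frac{(s^*-z)^2}{s^*z}$$
over $[s_t-y_t,s_t]$. The first term on the right contributes $\bigl(y_t(s^*-s_t)+y_t^2/2\bigr)/s^*$. Summing over $t$ and using (14),
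$$\sum_t(s^*u_t-y_t)=\frac{Q(y)}{2s^*}+\sum_t\int_{s_t-y_t}^{s_t}\frac{(s^*-z)^2}{s^*z}\,dz.\tag{15}$$
If $k$ is copositive, the right side is nonnegative.

Conversely, suppose that $Q(y)<0$ for some $y\ge0$. For small $\epsilon>0$, define $s_t$ from $\epsilon y$ by (14) and put $u_t=-\ln(1-\epsilon y_t/s_t)$. This is an admissible input, and it produces $\epsilon y$. The right side of (15) is then $\epsilon^2Q(y)/(2s^*)+O(\epsilon^3)<0$, so $g>g_0$. ∎

### B. Geometric Immunity

**Theorem V.2.** *Consider either SIV variant with geometric immunity, where $0<\delta<1$, $0\le\theta<1$ and $0<\gamma\le1$.*

*a) We have $g=g_0$. In particular, for each $R<1$ there is $\epsilon_1>0$ such that, on all static undirected graphs with $R_v\le R$ and $\beta^2\Delta\le\epsilon_1$, the mixing time is $O(\log n)$ and the disease-free fixed point of (2) is globally stable.*

*b) If $\gamma+\theta\le1$, then on every static undirected graph and for every $\beta$,*
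$$\mathbb P\{\text{some node is infected at time }t\}\le e^{1/\gamma}\,n\,(1-\delta+\delta R_v)^t .$$
*Hence the mixing time is $O(\log n)$ whenever $R_v\le R<1$.*

*Proof.* Let $\rho=1-\gamma-\theta$.

a) We have $w(S)=-(1-\theta)$ and $w(I)=\phi$. Any vector $w'$ of sum zero satisfies $(w'P_0)(S)=\rho w'(S)-\gamma w'(I)$. Hence
$$k_1=1-\theta,\qquad k_{j+1}=\rho k_j+\gamma\phi(1-\delta)^{j-1}\quad(j\ge1).$$
If $\rho\ge0$, then $k\ge0$ and copositivity is clear.

Otherwise let $r=-\rho\in(0,1)$, so that $1-\theta=\gamma-r$. For $j\ge1$,
$$k_j=\Gamma(1-\delta)^{j-1}+E\rho^{j-1}\ge E\rho^{j-1},\qquad\Gamma=\frac{\gamma\phi}{1-\delta+r}\le\frac\gamma r,\qquad E=\gamma-r-\Gamma .$$

If $E\ge0$, then $E\le1-r$. The negative parts of $k_1,k_2,\dots$ sum to at most $Er/(1-r^2)\le1/2$. Since $\sum_ty_ty_{t+j}\le\sum_ty_t^2$, we get $Q(y)\ge0$.

If $E<0$, consider
$$\psi_j=\frac{|E|r^2}{(1+r^3)^2}\bigl(2\rho^{|j|}-\rho^{|j-3|}-\rho^{|j+3|}\bigr).$$
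Its Fourier transform is a positive multiple of $(1-\cos3\omega)/|1-\rho e^{\mathrm i\omega}|^2$, so $\psi$ is a positive semidefinite kernel. It suffices to show that $\psi_j\le k_j$ for all $j\ge0$.

For $j\ge3$ we have $\psi_j=E\rho^{j-1}\le k_j$. Next,
$$\psi_2=|E|r\,\frac{r^2+2r^3+r^6}{(1+r^3)^2}\le|E|r\le k_2,\qquad\psi_1<0<k_1 .$$
Finally, $|E|r\le\gamma(1-r)+r^2\le(1+r^3)/(1+r)$, so
$$\psi_0=\frac{2|E|r^2}{1+r^3}\le\frac{2r}{1+r}\le1=k_0.$$
Thus $k$ is copositive. Theorems V.1 and III.3 now apply, since $b/\beta\to1$ as $\beta\to0$.

b) Fix the initial state, and let $\mathcal F_t$ be generated by the infected sets at times $0,\dots,t$. These sets determine the pressures. Given them, the probability of a path factors over the nodes. So $\hat s_i(t)=\mathbb P\{\xi_i(t)=S\mid\mathcal F_t\}$ obeys Bayes' rule for a single host.

If $i$ is infected at time $t$ or $t+1$, then $\hat s_i(t+1)=0$. Otherwise, with $s=\hat s_i(t)$ and $q=1-e^{-u_i(t)}$,
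$$\hat s_i(t+1)=\frac{\gamma+\rho s-(1-\theta)qs}{1-\phi qs}\le\gamma+\rho s .$$
The inequality holds because $\phi(\gamma+\rho s)\le1-\theta$. As $\rho\ge0$, induction gives $\hat s_i(t)\le s^*+\rho^t$.

Conditioning on $\mathcal F_t$ now yields
$$x(t+1)\preceq\bigl((1-\delta)I_n+\phi\beta(s^*+\rho^t)A\bigr)x(t).$$
This matrix has Euclidean operator norm at most $(1-\delta+\delta R_v)(1+\rho^t/s^*)$. Also $\prod_{t\ge0}(1+\rho^t/s^*)\le e^{1/\gamma}$. The probability bound follows by Cauchy–Schwarz, and the mixing bound follows as in Theorem III.3. ∎

### C. Immunity of Fixed Length

We now use the vaccination-dominant variant, which has the smaller reproduction number of the two.

**Proposition V.3.** *Let $0<\delta,\theta<1$. If $\delta=\theta$, then $g=g_0$ for every immunity law. If $\delta\ne\theta$, then $g>g_0$ for every sufficiently large deterministic $\tau$.*

*Proof.* Let $F(z)=\mathbb Ez^\tau$ and $G_a(z)=az/(1-(1-a)z)$. Without a hit, the return time from $S$ to $S$ has generating function $F_0=z(1-\theta+\theta F)$. After a hit it has generating function $F_1=z(\theta+(1-\theta)G_\delta)F$. The renewal equation gives
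$$\hat k(z):=\sum_{j\ge1}k_jz^j=\frac{F_0-F_1}{1-F_0}=\frac{1-\theta}\theta\,G_\theta\,\frac{1-G_\delta F}{1-G_\theta F}.\tag{16}$$
If $\delta=\theta$, all coefficients are nonnegative, and Theorem V.1 applies.

Now let $F=z^\tau$ and $\varkappa=1/\theta-1/\delta\ne0$. Then
$$\hat k(1)=\frac{1-\theta}\theta\cdot\frac{\tau+1/\delta}{\tau+1/\theta}\tag{17}$$
is positive and stays bounded as $\tau\to\infty$. Define $\omega$ by $(\tau+1/\theta)\omega=2\pi+\operatorname{sgn}(\varkappa)\tau^{-3/2}$. At $z=e^{\mathrm i\omega}$ we have $G_a=e^{\mathrm i\omega/a}+O(\tau^{-2})$. Therefore
$$1-G_\theta F=-\mathrm i\operatorname{sgn}(\varkappa)\tau^{-3/2}+O(\tau^{-2}),\qquad1-G_\delta F=\mathrm i\omega\varkappa+O(\tau^{-3/2}).$$
By (16), $\operatorname{Re}\hat k(e^{\mathrm i\omega})\to-\infty$.

Take $y_t=1+\cos\omega t$ for $0\le t<N$. As $N\to\infty$,
$$Q(y)/N\to\tfrac32+2\hat k(1)+\operatorname{Re}\hat k(e^{\mathrm i\omega}),$$
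which is negative for large $\tau$. ∎

The failure in Proposition V.3 is realized on directed, time-varying networks. The next theorem shows that failure also occurs on static undirected graphs, and by an unbounded factor.

**Theorem V.4.** *Consider the vaccination-dominant SIV host with sufficiently large deterministic $\tau$, with $\theta=1/(600\ln(\tau+2))$ and $1-\tau^{-5}\le\delta<1$. For every sufficiently small $\beta$ there is a family of static undirected regular graphs, of degree independent of $n$, on which the epidemic persists although*
$$R_v\le C\,\frac{\ln^2\tau}{\tau}$$
*for an absolute constant $C$. On these graphs the disease-free state is the only fixed point of (2), and it attracts every trajectory that is constant across nodes.*

*Proof.* Put $T=\tau+2$ and $U=6\ln T$, so that $\theta=1/(100U)$. Take $T$ equal communities indexed by $\mathbb Z_T$, with $B_{j,j\pm1}=U$ and all other entries zero. The construction in Lemma IV.1 gives regular graphs with $b\Delta\le2U$. Hence $R_v\le2U/(\delta\theta\tau)$, which is the stated bound.

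It remains to prove robustness and the last sentence. For robustness we may set $\delta=1$ and $\zeta=T^{-4}$, because a $(\zeta/2)$-orbit for the given $\delta$ is a $\zeta$-orbit for $\delta=1$.

*Lags.* Number the states by $S=0$, $I=1$, and $2,\dots,T-1$ for the immune stages. Every state other than $0$ advances by one modulo $T$. The *phase* of community $j$ at time $t$ is $t-j\in\mathbb Z_T$. The *lag* of a host is the phase of its community minus its state.

The lag changes only in a step taken from $S$, which we call a *trial*. In a trial, vaccination lowers the lag by one, infection preserves it, and remaining susceptible raises it by one. Any $T$ consecutive steps contain a trial.

Let $\mu_j^0$ put all its mass on lag $0$. We claim that along any $\zeta$-orbit starting within $\zeta$ of this state, each community always has mass at most $4\theta$ on nonzero lags. The community at phase $1$ is then always at least half infected, so the claim implies robustness.

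Assume the claim up to time $t$. Until then, the pressure is at least $U/2$ at phase $0$, and at most $8U\theta=0.08$ at every phase other than $0$ and $2$. Fix a community and continue its pressures beyond time $t$ in any way that respects these bounds. Consider a single host driven by them. Every trial lowers its lag with probability $\theta$. A trial at a lag outside $\{0,2\}$ raises it with probability at least $(1-\theta)e^{-0.08}\ge0.9$.

*Return to lag zero.* Let $a_m$ be the supremum, over starting times and states, of the probability that the lag stays nonzero for $mT$ steps. Let $a'_m$ be the same supremum for starting lag $-1$.

On $\{3,\dots,T-1\}$ the lag has drift at least $1/2$ per trial. By optional stopping and Markov's inequality, it reaches $2$ or $T\equiv0$ within $4T$ trials with probability at least $1/2$. From $1$ or $2$ it reaches $0$ within two trials with probability at least $\theta^2$. So $a_{4T+2}\le1-\theta^2/2$. Since $a_m$ is submultiplicative,
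$$\sum_{m\ge0}a_m\le\frac{2(4T+2)}{\theta^2}\le T^2 .$$

Starting from lag $-1$, and until the return to $0$, each of the first $T-3$ trials takes place at a lag $-l$ with $1\le l\le T-3$. Such a trial multiplies the expectation of $2^l$ by at most $0.9/2+0.1\cdot2<2/3$. Thus $a'_m\le(2/3)^m$ for $m\le T-3$. By the Markov property,
$$\sum_{m\ge0}a'_m\le3+(2/3)^{T-3}T^2=3+o(1).$$

*The induction step.* Mass leaves lag $0$ only at phase $0$, once every $T$ steps. At most $\theta$ goes to lag $-1$, and at most $e^{-U/2}=T^{-3}$ goes to lag $1$. In addition, the initial error and the error in each step contribute mass at most $\zeta$ in arbitrary states. Follow each of these contributions until it returns to lag $0$. The mass on nonzero lags at time $t+1$ is then at most
$$\theta\sum_ma'_m+(T^{-3}+T\zeta)\sum_ma_m\le(3+o(1))\theta+\frac2T\le4\theta .$$
This proves the claim, and Lemma IV.1 gives persistence.

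*Fixed points.* Return to the given $\delta$, and note that $R_v<1$. At a fixed point of (2), $\mu_i=\mu_iP_0+y_iw$ with $y_i=s_i(1-e^{-u_i})\ge0$. By (17), $s_i=s^*-\hat k(1)y_i\le s^*$. Hence $\delta x\preceq\phi s^*\beta Ax$, which forces $x=0$ and then $\mu_i=\mu^*$.

Along a trajectory that is constant across nodes, $x_{t+1}\le(1-\delta+\phi\beta\Delta s_t)x_t$. The first identity in (14) holds up to an exponentially decaying term. So the average of $s_0,\dots,s_{N-1}$ is at most $s^*+O(1/N)$. By the inequality of arithmetic and geometric means,
$$x_N\le\bigl(1-\delta+\delta R_v+O(1/N)\bigr)^N\to0 .$$
Convergence to $\mu^*$ follows from (H1) and (H2). ∎

In this example the epidemic synchronizes the immunity of each community. Almost everyone is immune almost all the time, but each community loses its protection just as the wave arrives. The last part of the theorem shows that neither an equilibrium analysis nor a homogeneously mixing model detects this.

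## VI. Conclusions

For finite-state hosts satisfying (H1)–(H4) and for weak contacts, the exact Markov chain and its mean-field approximation have the same worst-case eradication threshold, the reciprocal of the gain of one host. Under all-or-nothing immunity, this is the herd-immunity threshold exactly when the kernel $k$ is copositive. Geometric immunity passes the test, which supplies the factor missing from the global results of [4]. Fixed-length immunity can fail it, and the epidemic can then persist on a static undirected graph at an arbitrarily small reproduction number.

Two questions remain open. The general converse uses directed, time-varying networks, so for static undirected graphs alone we know only that the threshold is at least $1/g$ and can be far below $1/g_0$. We also do not know whether the weak-contact condition in Theorem V.2(a) can be dropped when $\gamma+\theta>1$.
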